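# What an Image-Only Encoder Assumes: Sharp Causal Bounds for Image Generation under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model trained on confounded images should be able to express every intervention response that the data allow. CauVaDE (Chen, Ruan and Zhang, 2026) searches for such responses by inferring a discrete confounder from the image alone and tuning the entropy of its posterior. We show that an exact image-only encoder and a limit on posterior entropy are both causal assumptions, and we determine their sharp bounds for any finite treatment. For a binary treatment, the encoder amounts to one identity: the two unobserved counterfactual image densities have the same product as the two observed ones. The resulting bounds have a closed form. They are strictly narrower than Manski's unless the image determines the treatment, and they can exclude the true effect. For a confounder $U$ with posterior entropy $H(U\mid I)$, we obtain an exact formula for the range of every attribute effect. In total variation, the effect of a binary treatment $X$ is at most twice the observed association plus $H(U\mid I)/H(X)$, and both constants are optimal.

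## 1 Introduction

Deconfounded image generation asks for the law of an image $I$ when an attribute $X$ is set by intervention. If a hidden variable influences both, observed pairs $(X,I)$ do not determine this law. A generator should then report a range of answers, and its user needs to know which answers it is able to reach.

*Partial identification* describes the answers that the data permit. Without further assumptions, these are given by the bounds of Manski (1990), and a discrete confounder attains them (Zhang, Tian and Bareinboim, 2022). Narrower bounds follow from additional assumptions, such as a confounder of small entropy (Jiang, Wei and Kocaoglu, 2023) or an information constraint involving covariates (Breunig, 2026). In this literature the analyst states the assumption deliberately.

Chen, Ruan and Zhang (2026) prove that canonical models with a discrete confounder are dense among causal image models. Their implementation, CauVaDE, fits the interventional posterior with an encoder that sees the image but not the treatment. It then varies a weight on the entropy of the inferred cluster. They treat the encoder's input as a matter of architecture, give the entropy weight no causal calibration, and leave the range of effects open. We ask which interventional distributions remain possible once the confounder has to be read from the image.

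**Example 1 (Masked Color-MNIST).** In the benchmark of Chen et al., the digit $X$ and color $Y$ take the values $(1,1),(1,0),(0,1),(0,0)$ with probabilities $0.42, 0.12, 0.28, 0.18$. The true probabilities of $Y=1$ under $\mathrm{do}(X=1)$ and $\mathrm{do}(X=0)$ are $0.6$ and $0.4$. Suppose the digit is legible unless it is masked. Masking occurs independently with probability $\eta$ and leaves only the color and pixel noise.

Masking changes neither the true probabilities nor their Manski bounds. Yet by Thm. 2.3, a model with an exact image-only encoder can fit the data and reproduce the pair $(0.6,0.4)$ if and only if $\eta\le 3/7$. At $\eta=0.9$, its predictions under $\mathrm{do}(X=1)$ fill $[0.62,0.82]$, to two decimals. The Manski interval is $[0.42,0.88]$. No number of clusters recovers the true value. ∎

We give two sets of results. *(1) Image-only encoders.* We characterize all interventional laws that admit an exact encoder. For a binary treatment, we solve for the bounds in closed form and compute the least variational gap of every other candidate. *(2) Posterior entropy.* We determine the sharp bounds at every entropy level, prove an optimal inequality between effect and association, and give the width of each interventional interval in closed form up to a universal factor. App. A discusses earlier work, and App. B contains the proofs.

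### 1.1 Preliminaries

We make two standing assumptions.

- **(A1) Finite treatment.** $X$ takes values in $\mathcal X=\{0,\dots,k-1\}$, with $k\ge2$ and $\mu_x=P(X=x)>0$.
- **(A2) Continuous images.** $I$ takes values in a compact metric space $\Omega$, and its law $\nu$ has no atoms.

Write $O_x=P(I\mid X=x)$, $P_x=P(I\mid \mathrm{do}(x))$ and $e_x(i)=P(X=x\mid I=i)$, so that $\mu_xO_x=e_x\nu$. Inside expectations, functions of an image are evaluated at $I$. All sets and functions are Borel. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and $H_2$ is the binary entropy. The measure $\sqrt{PQ}$ has as its density the geometric mean of the densities of $P$ and $Q$. When $k=2$, put $p=\mu_1$ and $\bar p=1-p$.

In the canonical model of Chen et al., the hidden common causes are $W=(Z,U)$. Here $Z$ is a pre-treatment covariate in a standard Borel space and $U$ is a finite cluster. Integrating out the post-treatment attributes leaves a prior $\pi(dw)$, a treatment mechanism $\alpha(x\mid w)$ and a decoder $K_x(di\mid w)$. We call this triple a *model*. It is *compatible* if the first equation below holds, and the second gives its interventional laws:

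$$\int \alpha(x\mid w)K_x(\cdot\mid w)\,\pi(dw)=\mu_xO_x,\qquad P_x=\int K_x(\cdot\mid w)\,\pi(dw).\tag{1}$$

Every joint law of $(W,X,I)$ extending $P(X,I)$ defines a compatible model, with $K_x(\cdot\mid w)$ free wherever $\alpha(x\mid w)=0$.

A *cluster model* has constant $Z$. Every cluster model is canonical in the sense of Chen et al.: let the noises be finite arrays of draws from $\alpha$ and $K$, let the structural functions select an entry, and set $I=Y$.

In any compatible model,

$$P_x=\mu_xO_x+(1-\mu_x)R_x,\tag{2}$$

where $R_x$ is the law of the potential image $I_x$ among units with $X\ne x$. Taking $U=X$ realizes every choice of the probability measures $R_x$. We call the resulting families $(P_x)$ the *Manski set*.

## 2 Causal Models with an Image-Only Encoder

The variational bound of CauVaDE is tight when the encoder equals the posterior of $W$ in the intervened model. An encoder that does not receive $x$ must therefore equal several posteriors at once.

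**Definition 2.1 (Exact image-only encoder).** The class $\mathcal E$ consists of the compatible models for which a single kernel $q(dw\mid i)$ satisfies

$$\pi(dw)K_x(di\mid w)=P_x(di)\,q(dw\mid i)\quad\text{for every }x.\tag{3}$$

No limit is placed on the latent dimension or on network capacity. Let $\mathcal S$ be the probability simplex on $\mathcal X$.

**Theorem 2.2 (Identified set).**

*(i) A family $(P_x)$ arises from a model in $\mathcal E$ if and only if some $a:\Omega\to\mathcal S$ satisfies*

$$a_xP_x=\mu_xO_x,\qquad \int a_{x'}\,dP_x=\mu_{x'}\qquad\text{for all }x,x'.\tag{4}$$

*Every such family arises from a cluster model in $\mathcal E$ with $k$ clusters.*

*(ii) Let $\ell_x\ge0$ be bounded functions such that $\{\ell_x<\epsilon\}$ is infinite for every $\epsilon>0$. Then*

$$\inf_{\mathcal E}\sum_x\int\ell_x\,dP_x=\inf_a\Big\{\mathbb E\sum_x\frac{\ell_xe_x}{a_x}\;:\;\mathbb E\,\frac{e_xa_{x'}}{a_x}\le\mu_{x'}\ \text{ for all }x\ne x'\Big\}.\tag{5}$$

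*Here $a:\Omega\to\mathcal S$ has $a_x>0$ almost everywhere on $\{e_x>0\}$, and $e_x/a_x$ is read as $0$ on $\{e_x=0\}$.*

Condition (4) says that the selection probability $P(X=x'\mid I_x=i)$ is the same function of $i$ under every intervention $x$. Part (ii) gives sharp bounds on linear contrasts of attributes, after a change of sign and the addition of constants. When every $e_x$ is positive, the program is convex in the logits of $a$.

### 2.1 Closed-Form Bounds for a Binary Treatment

Let $k=2$ and $G=\sqrt{O_1O_0}$. The total mass of $G$ is the Bhattacharyya coefficient of the two treatment groups. It vanishes exactly when the image determines the treatment.

**Theorem 2.3 (Product identity).**

*(i) A pair $(R_1,R_0)$ arises from a model in $\mathcal E$ if and only if*

$$\sqrt{R_1R_0}=\sqrt{O_1O_0}.\tag{6}$$

*(ii) Let $A_1,\dots,A_n$ partition $\Omega$ into sets of positive probability. Probability vectors $u_j=R_1(A_j)$ and $v_j=R_0(A_j)$ are attainable in $\mathcal E$ if and only if*

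$$u_jv_j\ge G(A_j)^2\quad\text{for all }j.\tag{7}$$

*(iii) Let $0<\nu(A)<1$, $\rho=G(A)$ and $\bar\rho=G(A^c)$. Put*

$$m=\tfrac12(1+\rho^2-\bar\rho^2),\qquad \Delta=\sqrt{\big(1-(\rho+\bar\rho)^2\big)\big(1-(\rho-\bar\rho)^2\big)}.$$

*The exact ranges over $\mathcal E$ are*

$$P_x(A)\in \mu_xO_x(A)+(1-\mu_x)\big[m-\tfrac\Delta2,\ m+\tfrac\Delta2\big],$$

$$P_1(A)-P_0(A)\in pO_1(A)-\bar pO_0(A)+(\bar p-p)m+\big[-\tfrac\Delta2,\ \tfrac\Delta2\big].$$

Each interval is shorter than its Manski counterpart by exactly the factor $\Delta$, and $\Delta=1$ only when $G=0$. A benchmark with perfectly legible digits therefore cannot reveal the restriction. It appears whenever the treatment is imperfectly visible, as one expects of age in a portrait or pneumonia in a radiograph.

In Example 1, take $A=\{Y=1\}$. For the true probabilities, (7) reads $0.18\cdot0.12\ge\eta^2\cdot0.42\cdot0.28$ on $A$ and always holds on $A^c$. This gives the threshold $3/7$.

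Candidates outside these bounds can be generated only with an inexact encoder. Let $\pi_x(\cdot\mid i)$ be the posterior of $W$ under $\mathrm{do}(x)$. On observational data, the expected gap in the ELBO of Chen et al. is $\mathbb E\,D_{\mathrm{KL}}\big(q(\cdot\mid I)\,\|\,\pi_X(\cdot\mid I)\big)$.

**Proposition 2.4 (Least variational gap).** *Fix $(P_1,P_0)$ in the Manski set and let $\omega_x=\mu_x\,dO_x/dP_x$. Over all compatible models with these interventional laws and all kernels $q(dw\mid i)$, the least expected gap is*

$$-\mathbb E\log\big[\omega_1^{e_1}(1-\omega_0)^{e_0}+(1-\omega_1)^{e_1}\omega_0^{e_0}\big],$$

*with $0^0=1$. It is strictly positive whenever (7) fails.*

## 3 Calibrating the Posterior Entropy

We now drop condition (3) and consider the entropy on its own. The population counterpart of the CauVaDE regularizer is $H(U\mid I)$, computed under the observational law. It can limit confounding only if $Z$ is also restricted, since otherwise $Z$ could copy $X$.

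**Definition 3.1 (Visible confounding).** For $h\ge0$, the class $\mathcal H(h)$ consists of the compatible models with $Z\perp X\mid I$ and $H(U\mid I)\le h$.

The first condition holds if $Z$ is absent or is any function of the image. At $h=0$, the cluster is an unknown function of the image, and its marginal entropy may be arbitrarily large. For $h\ge H(X\mid I)$, the choice $U=X$ recovers the whole Manski set. The next theorem covers every level in between.

Fix an attribute $f:\Omega\to[0,1]$ that attains both $0$ and $1$, and a contrast $c\in\mathbb R^k$. For $B\subseteq\mathcal X$ and continuous $\lambda:[0,1]^k\to\mathbb R^k$, define

$$e_B=\sum_{x\in B}e_x,\qquad \phi_B^\lambda(i)=\max_{\tau\in[0,1]^k}\sum_{x\in B}e_x(i)\big[c\cdot\tau+\lambda_x(\tau)\big(f(i)-\tau_x\big)\big].$$

**Theorem 3.2 (Sharp bounds at every entropy level).** *With $\Pi$ ranging over the partitions of $\mathcal X$,*

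$$\sup_{\mathcal H(h)}\sum_xc_x\int f\,dP_x=\inf_{\gamma\ge0,\ \lambda}\Big\{\gamma h+\mathbb E\max_\Pi\sum_{B\in\Pi}\big(\phi^\lambda_B+\gamma\, e_B\log e_B\big)\Big\}.\tag{8}$$

*For every $n\ge1$, a cluster model in $\mathcal H(h)$ with at most $n^k$ clusters comes within $\|c\|_1/n$ of this value.*

The lower bound follows by replacing $c$ with $-c$. Formula (8) depends on the data only through the joint law of the attribute and the classifier score $e(I)$, whatever the image dimension. Each pair $(\gamma,\lambda)$ certifies a valid bound. The multiplier $\gamma$ penalizes entropy, whereas the weight in CauVaDE rewards it.

### 3.1 Explicit Bounds on Effect Size and Interval Width

We first control all attributes at once.

**Theorem 3.3 (Effect versus association).** *Let $k=2$, $t=\|O_1-O_0\|$ and $s=\min\{2t+h/H(X),\,1+t\}$.*

*(i) Every model in $\mathcal H(h)$ satisfies*

$$\|P_1-P_0\|\le2\,\|O_1-O_0\|+\frac{h}{H(X)}.\tag{9}$$

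*(ii) If $p=1/2$, then $\|P_1-P_0\|\le s-\dfrac{s^2}{2(1+t)}$.*

*(iii) For every $p,t,h$, there are an observational law with these values of $p,t$ and a cluster model in $\mathcal H(h)$, with at most four clusters, such that $\|P_1-P_0\|\ge s-\dfrac{s^2}{2(1+t)}$.*

Thus (ii) is sharp, and for no $p$ can either coefficient in (9) be lowered. A confounder that is a function of the image can hide at most half of the effect.

The two classes differ in order of magnitude. Suppose $p=1/2$, the image reveals $X$ with probability $t$ and is otherwise uninformative, and the attribute is an independent fair coin. Its largest effect in $\mathcal E$ is $\frac12\sqrt{2t-t^2}$, while in $\mathcal H(0)$ it is at most $2t$.

We next describe the ambiguity of one attribute under one intervention $x$, for any $k$. Let $L=\mu_x/e_x$, and let $f^*$ and $L^*$ be the quantile functions of $f$ and $L$ under $O_x$. Define

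$$D=\int_0^1L^*(y)\big[f^*(y)-f^*(1-y)\big]\,dy,$$

$$M(h)=\sup\big\{\mathbb E[(1-e_x)\delta]\;:\;\delta:\Omega\to[0,1],\ \ \mathbb E[\delta H_2(e_x)]\le h\big\}.$$

Since $H_2(e)/(1-e)$ is increasing, the optimal $\delta$ spends the entropy on the images with the smallest $e_x$.

**Theorem 3.4 (Width of the sharp interval).**

$$\max\{D/5,\ M(h)\}\ \le\ \sup_{\mathcal H(h)}\int f\,dP_x-\inf_{\mathcal H(h)}\int f\,dP_x\ \le\ D+2M(h).$$

The two sides differ by a factor of at most $7$. They involve only the separate distributions of the attribute and the score. Hence an attribute independent of the score is, up to this factor, as ambiguous as an identically distributed attribute that follows the score perfectly.

## 4 Conclusion

Reading a confounder from an image restricts what a generator can predict about interventions. An exact image-only encoder yields the identified set of Thm. 2.2, which reduces to a product identity for binary treatments. A limit on posterior entropy yields the sharp bounds of Thm. 3.2 and ties the size of the effect to the observed association. These are population results for finite treatments. We have not addressed continuous treatments, finite-sample estimation, or the best constants in Thm. 3.4.

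## A Related Work

**Amortized inference.** A restricted encoder loosens the variational bound (Cremer et al., 2018) and regularizes the fitted generator (Shu et al., 2018). Chen et al. also note that omitting $X$ can loosen their bound. To our knowledge, the causal predictions compatible with a tight bound have not been determined before.

**Information constraints on confounding.** Geiger et al. (2014) bound effects through the strength of confounding, and Jiang et al. (2023) use the marginal entropy $H(U)$. The class $\mathcal H(h)$ permits confounders of arbitrarily large marginal entropy. The divergence bounds of Jung and Kang (2026) depend only on the propensity score and place no restriction on the confounder, so they cannot shrink the Manski set.

The closest result in spirit is that of Breunig (2026). He turns an information constraint into a factorization of selection probabilities and derives sharp bounds without a sensitivity parameter. His constraint uses observed covariates and concerns one potential outcome at a time. Condition (4) uses no covariates and links different potential outcomes.

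**Selection functions.** Robins et al. (2000) and Franks et al. (2020) parametrize confounding by the dependence of treatment on each potential outcome, which the analyst specifies. Our function $a$ is of this kind. It is left unspecified, and the encoder forces it to be shared across interventions.

**Information disclosure.** For one intervention and $h=0$, Eq. (12) below reduces our problem to that of Rayo and Segal (2010). Kramkov and Xu (2022) prove duality for that problem and show that deterministic maps achieve the same value for atomless laws. We claim no novelty for this special case of Thm. 3.2. Our duality argument follows the linear programming approach to disclosure (Kolotilin, 2018). The additional step is to convert posterior entropy into a cost on partitions of the treatments.

## B Proofs

We use two classical results.

*Purification* (Dvoretzky et al., 1951). Let $\nu$ be atomless, let $g_l$ be finitely many integrable functions, and let $\sigma_j\ge0$ be finitely many functions summing to one. Then some partition $(\Omega_j)$ of $\Omega$ satisfies $\int_{\Omega_j}g_l\,d\nu=\int\sigma_jg_l\,d\nu$ for all $j,l$.

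*Minimax* (Sion, 1958). Let $F$ be affine and continuous in each argument on a product of two convex subsets of topological vector spaces, the first compact. Then $\max_\sigma\inf_yF(\sigma,y)=\inf_y\max_\sigma F(\sigma,y)$.

### B.1 Proof of Thm. 2.2

We first prove (i). Given (3), set $a_{x'}(i)=\int\alpha(x'\mid w)\,q(dw\mid i)$. Integrating $\alpha(x'\mid w)$ against both sides of (3) gives

$$a_{x'}P_x=\int\alpha(x'\mid w)K_x(\cdot\mid w)\,\pi(dw).$$

The right side has total mass $\mu_{x'}$, and for $x'=x$ it equals $\mu_xO_x$ by (1). This is (4).

Conversely, assume (4). Let $U$ have law $\mu$, set $X=U$, and put $K_x(\cdot\mid u)=a_uP_x/\mu_u$. By (4), these are probability measures and the model is compatible. Since $\mu_uK_x(di\mid u)=a_u(i)P_x(di)$, its interventional laws are the $P_x$, and (3) holds with $q(u\mid i)=a_u(i)$.

We next prove (ii). The identity $a_xP_x=e_x\nu$ implies that $a_x>0$ almost everywhere on $\{e_x>0\}$ and that $P_x\ge(e_x/a_x)\nu$. So every model in $\mathcal E$ gives a feasible $a$ in (5) whose objective is no larger.

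Conversely, let $a$ be feasible, with slacks $s_{xx'}=\mu_{x'}-\mathbb E[e_xa_{x'}/a_x]$ for $x\ne x'$. Choose distinct images $i_{xx'}$ with $\ell_x(i_{xx'})<\epsilon$. Redefine $a(i_{xx'})$ to be the point mass at $x'$, which changes $a$ only on a $\nu$-null set. Then

$$P_x=(e_x/a_x)\,\nu+\sum_{x'\ne x}s_{xx'}\,\delta_{i_{xx'}}$$

satisfies (4) and has total mass $\sum_{x'}\mu_{x'}=1$. Its objective exceeds that of $a$ by at most $k\epsilon$. ∎

### B.2 Proof of Thm. 2.3

Let $o_x,r_x$ be densities of $O_x,R_x$ with respect to a common measure, and consider

$$\begin{pmatrix}p\,o_1&\bar p\,r_1\\ p\,r_0&\bar p\,o_0\end{pmatrix}.\tag{10}$$

By (2), the row sums are the densities of $P_1$ and $P_0$. The first condition in (4) says that both rows are multiples of $(a_1,a_0)$. For $k=2$, the second condition follows from the first by integration. Such an $a$ exists exactly when the determinant vanishes almost everywhere: normalize a nonzero row, and choose $a$ arbitrarily if both rows vanish. This proves (i).

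For (ii), the Cauchy–Schwarz inequality gives $\sqrt{u_jv_j}\ge\sqrt{R_1R_0}(A_j)=G(A_j)$. Conversely, assume (7). We construct $R_1,R_0$ on each cell.

- If $G(A_j)=0$, place the masses $u_j$ and $v_j$ on disjoint subsets of $A_j$.
- Otherwise choose $\vartheta\ge0$ with $G(A_j)\cosh\vartheta=\sqrt{u_jv_j}$. Since $G$ is atomless, $A_j$ splits into two halves of equal $G$-mass. Put $\zeta=\sqrt{u_j/v_j}\,\exp(\pm\vartheta)$ on the two halves, and set $R_1=\zeta G$ and $R_0=G/\zeta$.

In both cases the masses are correct and (6) holds on $A_j$.

Finally, by (ii), the attainable pairs $(u,v)=(R_1(A),R_0(A))$ form the convex subset of $[0,1]^2$ given by $uv\ge\rho^2$ and $(1-u)(1-v)\ge\bar\rho^2$. Multiply the first inequality by $1-u$, multiply the second by $u$, and add. This gives

$$u^2-2mu+\rho^2\le0.$$

The roots are $u_\pm=m\pm\Delta/2$, so $u\in[u_-,u_+]$, and likewise $v\in[u_-,u_+]$.

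The roots satisfy $u_+u_-=\rho^2$, $(1-u_+)(1-u_-)=\bar\rho^2$ and $u_++u_-\in[0,2]$. Hence they lie in $[0,1]$, and both $(u_+,u_-)$ and $(u_-,u_+)$ are attainable. By (2), the effect equals $pO_1(A)-\bar pO_0(A)+\bar pu-pv$. The two points therefore give all the stated endpoints, and convexity gives the values between them. ∎

### B.3 Proof of Prop. 2.4

Pass $q(\cdot\mid i)$ and $\pi_x(\cdot\mid i)$ through the treatment mechanism $\alpha$. This gives laws $a$ and $b_x$ on $\{1,0\}$. By (1), $b_1=(\omega_1,1-\omega_1)$ and $b_0=(1-\omega_0,\omega_0)$, which are the normalized rows of (10).

Put $N=\sum_{x'}b_1(x')^{e_1}b_0(x')^{e_0}$. By data processing, the gap conditional on $I=i$ is at least

$$\sum_xe_xD_{\mathrm{KL}}(a\,\|\,b_x)=D_{\mathrm{KL}}\big(a\,\|\,b_1^{e_1}b_0^{e_0}/N\big)-\log N\ \ge\ -\log N.$$

If $N=0$, the left side is infinite for every $a$. Equality holds for the model with $U=X$ and the encoder $b_1^{e_1}b_0^{e_0}/N$. This proves the formula.

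By Hölder's inequality $N\le1$, with equality only if $e_1e_0=0$ or $b_1=b_0$. A zero gap therefore forces $r_1r_0=o_1o_0$ almost everywhere on $\{o_1o_0>0\}$. Then $\sqrt{R_1R_0}\ge G$, and Cauchy–Schwarz gives (7). ∎

### B.4 Proof of Thm. 3.2

Let $V$ denote the right side of (8), and put $\eta_\Pi=-\sum_{B\in\Pi}e_B\log e_B$.

**Upper bound.** Take a model in $\mathcal H(h)$ and define $T\in[0,1]^k$ by $T_x=\int f\,dK_x(\cdot\mid W)$. Since $\mathbb E[f(I)\mid W,X]=T_X$,

$$\sum_xc_x\int f\,dP_x=\mathbb E\big[c\cdot T+\lambda_X(T)\big(f(I)-T_X\big)\big].\tag{11}$$

Without changing the joint law, write $U=g(X,S)$, where $S=(I,Z,\xi)$ and $\xi$ is uniform and independent of $(X,I,Z)$. Because $Z\perp X\mid I$, we have $P(X=x\mid S)=e_x(I)$.

Let $\Pi$ be the partition of $\mathcal X$ into the level sets of $g(\cdot,S)$. Then

$$\mathbb E\,\eta_\Pi=H(U\mid S)\le H(U\mid I)\le h.$$

Given $S$, the vector $T$ depends on $X$ only through its block in $\Pi$. So (11) is at most $\mathbb E\sum_{B\in\Pi}\phi_B^\lambda$. Adding the nonnegative term $\gamma(h-\mathbb E\,\eta_\Pi)$ and maximizing over $\Pi$ shows that (11) is at most $V$. The unconfounded model lies in $\mathcal H(h)$, so $V>-\infty$.

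**An optimal plan.** An *action* is a partition $\Pi$ together with a vector $\tau^B\in[0,1]^k$ for each block. Actions form a compact metric space, namely a finite disjoint union of cubes. A *plan* is a joint law of $(f(I),e(I))$ and an action, with the given first marginal. Plans form a convex, weakly compact set.

Given a plan $\sigma$, draw the action from its conditional law given $(f(I),e(I))$, independently of $X$ given $I$. Let $T=\tau^B$ for the block $B$ containing $X$, and set

$$F(\sigma;\gamma,\lambda)=\mathbb E[c\cdot T]+\mathbb E\big[\lambda_X(T)(f(I)-T_X)\big]+\gamma\,(h-\mathbb E\,\eta_\Pi).$$

After averaging over $X$, this is the integral of a continuous function against $\sigma$. It is also affine and continuous in $(\gamma,\lambda)$, with the supremum norm on $\lambda$. By measurable selection of a maximizing action, $\max_\sigma F$ is the expression in braces in (8).

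The minimax theorem now gives a plan with $\inf_{\gamma,\lambda}F=V$. Since this infimum is finite, the middle term of $F$ vanishes for every continuous $\lambda$, and the coefficient of $\gamma$ is nonnegative. Hence

$$\mathbb E[f(I)\mid T,X]=T_X,\qquad \mathbb E\,\eta_\Pi\le h,\qquad \mathbb E[c\cdot T]=V.$$

**Finitely many clusters.** Partition $[0,1]^k$ into $n^k$ cubes of side $1/n$, and let $J$ be the cube containing $T$. Replacing each $\tau^B$ by its cube leaves finitely many actions. Apply purification to their conditional probabilities given $I$, with the functions $e_x$, $e_xf$ and $\eta_\Pi$ for all $x$ and $\Pi$. The action becomes a function of $I$.

Let $U$ be the cube that this action assigns to the block containing $X$. Then $H(U\mid I)\le\mathbb E\,\eta_\Pi\le h$. Moreover, $(U,X)$ has the law of $(J,X)$, and on cells of positive probability

$$\mathbb E[f(I)\mid U=j,X=x]=\mathbb E[f(I)\mid J=j,X=x]=\mathbb E[T_x\mid J=j,X=x].$$

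Thus $\int f\,dK_x(\cdot\mid j)$ lies in the $x$-th side of cube $j$. On cells of probability zero, choose the free kernel to have the same property, by mixing images with $f=0$ and $f=1$. The contrast in this cluster model differs from $\mathbb E[c\cdot T]=V$ by at most $\|c\|_1/n$. ∎

### B.5 Proof of Thm. 3.3

The following lemma is also used in B.6.

**Lemma B.1.** *Take a model in $\mathcal H(h)$ and a treatment $x$. Let $q_x$ and $q_{\bar x}$ be the laws of $U$ given $(I,Z,X=x)$ and given $(I,Z,X\ne x)$. Then $\delta(I)=\mathbb E\big[\|q_x-q_{\bar x}\|\,\big|\,I\big]$ satisfies $\mathbb E[\delta H_2(e_x)]\le h$.*

*Proof.* Fix $(I,Z)$ and put $\beta=\|q_x-q_{\bar x}\|$. Write $q_x=(1-\beta)Q+\beta Q'$ and $q_{\bar x}=(1-\beta)Q+\beta Q''$, where $Q'$ and $Q''$ have disjoint supports if $\beta>0$. Since $Z\perp X\mid I$, the law of $U$ given $(I,Z)$ is

$$(1-\beta)Q+\beta\big(e_xQ'+(1-e_x)Q''\big).$$

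By concavity, its entropy is at least $\beta H_2(e_x)$. Take expectations and use $H(U\mid I,Z)\le H(U\mid I)$. ∎

**A bound within each stratum.** Fix an event $A$. Let $n_x$ and $n_x'$ be the densities with respect to $\pi$ of $P(I\in A,W\in\cdot\mid X=x)$ and $P(I\notin A,W\in\cdot\mid X=x)$. Define

$$a_w=(n_1-n_0)_+,\quad d_w=\min(n_1,n_0),\quad b_w=(n_0'-n_1')_+,\quad d_w'=\min(n_1',n_0'),$$

and let $a,d,b,d'$ be their integrals.

With $\kappa=K_1(A\mid w)$, we have $\kappa n_1'=(1-\kappa)n_1$ and

$$R_1(A)-O_0(A)=\int g\,d\pi,\qquad g=\kappa n_0'-(1-\kappa)n_0=\kappa(n_0'-n_1')+(1-\kappa)(n_1-n_0).$$

The first expression gives $g\le b_w+\kappa d_w'$, and the second gives $g\le b_w+(1-\kappa)a_w$. Together they imply

$$g\le b_w+\frac{a_wd_w'}{a_w+d_w'},$$

with $0/0=0$. The map $(y,z)\mapsto yz/(y+z)$ is concave. Jensen's inequality therefore gives the first bound below, and exchanging both the treatments and $A,A^c$ gives the second:

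$$R_1(A)-O_0(A)\le a+b-\frac{a^2}{a+d'},\qquad O_1(A)-R_0(A)\le a+b-\frac{b^2}{b+d}.$$

By (2), $P_1-P_0=\bar p(R_1-O_0)+p(O_1-R_0)$. Hence

$$P_1(A)-P_0(A)\le a+b-\frac{\bar p\,a^2}{a+d'}-\frac{p\,b^2}{b+d}.$$

**Bounding $a+b$.** Put $o_x=e_x/\mu_x$. Given $X=x$, the law of $(I,Z,U)$ has density $o_x(i)q_x(u\mid i,z)$ with respect to $P(di,dz)$ and counting measure. Pointwise,

$$(o_1q_1-o_0q_0)_+\le(o_1-o_0)_+\,q_1+\min(o_1,o_0)\,(q_1-q_0)_+.$$

Marginalizing a signed measure can only reduce the mass of its positive part. Therefore

$$a\le\int_A\big[(o_1-o_0)_++\min(o_1,o_0)\,\delta\big]\,d\nu,$$

and $b$ satisfies the symmetric bound on $A^c$. Thus $a+b\le2t+\mathbb E[\min(o_1,o_0)\,\delta]$.

Concavity of $H_2$ gives $\min\{e/p,(1-e)/\bar p\}\le H_2(e)/H_2(p)$. By Lem. B.1, $a+b\le2t+h/H(X)$. This proves (i).

For (ii), note that $a+d+b+d'=O_1(A)+O_0(A^c)\le1+t$. Hence $a+b\le s$, and Cauchy–Schwarz gives

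$$\frac{a^2}{a+d'}+\frac{b^2}{b+d}\ge\frac{(a+b)^2}{1+t}.$$

Since $y-y^2/(2(1+t))$ increases on $[0,1+t]$, part (ii) follows.

**Sharpness.** Put $r=\min\{h/H(X),1-t\}$, $a=t+r/2=s/2$ and $n=(1-t-r)/2$. Take atomless laws on six disjoint sets of images, and mix them with the following weights.

| | $S_1$ | $S_0$ | $D_1$ | $D_0$ | $N_1$ | $N_0$ |
|---|---|---|---|---|---|---|
| $O_1$ | $t$ | $0$ | $r/2$ | $r/2$ | $n$ | $n$ |
| $O_0$ | $0$ | $t$ | $r/2$ | $r/2$ | $n$ | $n$ |

Cluster 1 consists of $S_1$, $N_0$ and the treated units in $D_1$. Cluster 2 consists of $S_0$, $N_1$ and the untreated units in $D_0$. Clusters 3 and 4 consist of the untreated units in $D_1$ and the treated units in $D_0$, respectively. In clusters 3 and 4, set the free kernel equal to the observed one. If $n=0$, use the laws on $N_0$ and $N_1$ as the free kernels of clusters 1 and 2.

Then $\|O_1-O_0\|=t$ and $H(U\mid I)=rH(X)\le h$. For $A=S_1\cup D_1\cup N_1$, clusters 1 and 2 each have effect $a/(a+n)$, and their total probability is $a+2n$. Since $a+n=(1+t)/2$,

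$$P_1(A)-P_0(A)=2a-\frac{a^2}{a+n}=s-\frac{s^2}{2(1+t)}.$$

Taking $h=0$ and $t\downarrow0$, or $t=0$ and $h\downarrow0$, shows that both coefficients in (9) are optimal. ∎

### B.6 Proof of Thm. 3.4

**Upper bound.** Let $T=\int f\,dK_x(\cdot\mid W)$, $\psi=\mathbb E[T\mid I,X=x]$ and $\bar\psi=\mathbb E[T\mid I,X\ne x]$. Since $Z\perp X\mid I$ and $0\le T\le1$, we have $|\psi-\bar\psi|\le\delta$, with $\delta$ from Lem. B.1. On $\{e_x=0\}$ set $\psi=0$ and $\delta=1$, which preserves both this inequality and the lemma. Then

$$\Big|\int f\,dP_x-\mathbb E\psi\Big|=\big|\mathbb E[(1-e_x)(\bar\psi-\psi)]\big|\le M(h).$$

Moreover, $\mathbb E\psi=\mathbb E[L(I)f(I')\mid X=x]$, where $I'$ is a second, conditionally independent draw from $K_x(\cdot\mid W)$. Given $X=x$, both images have law $O_x$. By the Hardy–Littlewood rearrangement inequality,

$$\int_0^1L^*(y)f^*(1-y)\,dy\le\mathbb E\psi\le\int_0^1L^*(y)f^*(y)\,dy.$$

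This interval has length $D$, so the width is at most $D+2M(h)$.

**The width is at least $M(h)$.** By purification, any feasible $\delta$ may be replaced by the indicator of a set $E$. Let $U=\mathbf 1\{I\in E,\,X\ne x\}$. Then $H(U\mid I)=\mathbb E[\mathbf 1_EH_2(e_x)]\le h$. The cluster $U=1$ has probability $\mathbb E[(1-e_x)\mathbf 1_E]$ and never receives treatment $x$. Its free kernel can give $f$ mean $0$ or mean $1$.

**The width is at least $D/5$.** Consider any joint law of $(I,Z)$ with $I\sim O_x$, and write $\mathbb E_x$ for its expectation. For each unit with $e_x(I)>0$, draw $Z$ from the corresponding conditional law given $I$, regardless of $X$. Give the remaining units a separate label whose free kernel $K_x$ has $f=0$. With $U$ constant, this model lies in $\mathcal H(0)$. On $\{e_x>0\}$, the population law of $(I,Z)$ has density $L(I)$ with respect to the chosen law. Therefore

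$$\int f\,dP_x=\mathbb E_x\big[\mathbb E_x(L\mid Z)\,\mathbb E_x(f\mid Z)\big].\tag{12}$$

Let $\xi$ be uniform on $(0,1)$. Draw four images $I_1,\dots,I_4$, each with law $O_x$, such that

$$f_1=f^*(\xi),\quad f_2=f^*(1-\xi),\quad L_3=L^*(\xi),\quad L_4=L^*(1-\xi),$$

where $f_j=f(I_j)$ and $L_j=L(I_j)$. Set $I=I_J$ for an independent uniform index $J$. Choose a partition $\Pi$ of $\{1,2,3,4\}$ into singletons and pairs, as a function of the four images. Let $Z$ consist of the four images and the block containing $J$. Then (12) equals the expectation of

$$v(\Pi)=\frac14\sum_jf_jL_j-\frac18\sum_{\{j,l\}\in\Pi}(f_j-f_l)(L_j-L_l).$$

Hence the width is at least the expectation of $\max_\Pi v-\min_\Pi v$.

Put $a=f_1-f_2$, $b=L_3-L_4$, $a'=f_3-f_4$ and $b'=L_1-L_2$. Then $ab\ge0$, and $ab$ has expectation $2D$. Direct expansion gives

$$v(13|24)-v(14|23)=\tfrac18(ab+a'b').$$

Pooling or separating $\{1,2\}$ and $\{3,4\}$ produces a range of $\frac18(|ab'|+|a'b|)$.

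If $|a'b'|\le ab/5$, the first quantity is at least $ab/10$. Otherwise the second is at least $\frac14\sqrt{ab\,|a'b'|}\ge ab/10$. Taking expectations gives $D/5$. ∎

## C Common Questions

1. **Do these results contradict the approximation theorem of Chen et al.?** No. That theorem concerns the generative class, which contains the whole Manski set. The restriction comes from the encoder. Giving the encoder the treatment as an input removes it.

2. **Must a trained network obey the bounds?** Only if it fits the data and satisfies the relevant definition. CauVaDE optimizes a surrogate, so its encoder need not be exact and its entropy term need not equal $H(U\mid I)$. For a binary treatment, Prop. 2.4 gives the least variational gap that a compatible model incurs outside the bounds of Sec. 2.

3. **Can a trained classifier stand in for $e$?** Only with an assumption about its accuracy. A classifier that misses information about the treatment overstates the overlap between the groups, which can make the intervals too narrow.
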